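\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{Pricing Against a Moving Target: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller posts prices to a buyer whose value drifts, and sees only whether each price is accepted. Paes Leme, Sivan, Teng and Worah determined the optimal loss, up to logarithmic factors, when the rates of drift are unknown and non-increasing. We give a short proof of their bounds using one algorithm. The algorithm never estimates the rate. It tests its own loss at random steps, and coarsens its price grid whenever a test fails. The proof also removes the logarithmic factors from the revenue bounds, and needs no monotonicity when the values are adversarial.
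\end{abstract}

\section{Introduction}

A seller who observes only purchase decisions can find a fixed buyer value by search \cite{KL}. If the value moves, the search has to be repeated, and each rejected price forfeits a whole sale. Paes Leme, Sivan, Teng and Worah \cite{PSTW} quantified this cost. Suppose that the changes of the value are bounded by unknown, non-increasing rates with average $\bar\eps$. Their main result is that the optimal loss per step has order $\bar\eps$ for predicting the value, $\bar\eps^{1/2}$ for revenue, and $\bar\eps^{2/3}$ for revenue against a stochastic buyer. This paper gives a simpler proof of the three upper bounds and the three lower bounds.

\paragraph{Motivation} The difficult part of the proof in \cite{PSTW} is adapting to the unknown rate. The algorithms there keep a confidence interval that is valid only if a guess of the rate is large enough. The guess moves in both directions, and the periods in which it is wrong must be amortized against the others. Each of the three settings has its own algorithms. We show that all of this can be avoided, because the seller can measure the loss directly.

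\paragraph{Related Work} The closest later work is by Feng and Rezaeimoghadam \cite{FR}. Given a \emph{known} bound $V$ on the total variation, they obtain total revenue loss $O((\sqrt{TV}+1)\log T)$ by a short argument, which restarts binary search and charges each batch to the range of its values. Their result does not cover unknown rates, the symmetric-loss bound or the stochastic bound. We know of no proof of the full result other than the original.

Several of our ingredients are borrowed. We charge losses to ranges of values as in \cite{FR}, and periodic restarts under a variation budget appear in \cite{BGZ}. Our search is the doubling search of \cite{BY}; geometrically widening probes are also used in \cite[Theorem 6.4]{PSTW}. Lowering the price after each rejection appears in \cite{ARS}. Random checking steps that trigger a doubling come from \cite{PSTW}, and our lower bounds adapt the instances and the basic dichotomy of that paper. The fact that a uniformly random price gives an unbiased estimate of the value is standard in contextual pricing (see, e.g., \cite{FGY}). Testing a learner against its promised regret is familiar from black-box reductions such as \cite{WL}. Our contribution is to combine these ideas through a check that fails with probability exactly equal to the current cost. Adaptation then reduces to a single identity.

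\section{Setting}

\paragraph{General setting.} There are $T\ge2$ steps, and the seller knows $T$. At step $t$ the buyer's value $v_t\in[0,1]$ is chosen, possibly depending on earlier values and prices. The seller, who has private randomness and never sees the values, posts $p_t\in[0,1]$ and learns $\sigma_t=\one\{p_t\le v_t\}$. We say that the price \emph{sells} if $\sigma_t=1$ and is \emph{rejected} otherwise.

\paragraph{Loss metrics.} A step has \emph{symmetric loss} $|v_t-p_t|$ and \emph{revenue loss} $v_t-p_t\sigma_t$. The loss of an algorithm is the expected average over the $T$ steps. We say \emph{total} loss for the sum.

\section{Results and Techniques}

The buyer has \emph{changing rates} $\eps_1,\dots,\eps_{T-1}\in[0,1]$ if $|v_{t+1}-v_t|\le\eps_t$ for all $t$. Let $\bar\eps$ be their average. An \emph{adversarial} buyer is subject to no other constraint. A \emph{stochastic} buyer also satisfies, against every deterministic seller,
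\begin{equation}\label{eq:stoch}
\E[(v_t-v_s)^2\mid\F_s]\le4\sum_{i=s}^{t-1}\eps_i^2\qquad\text{for all }s<t,
\end{equation}
where $\F_s$ is the history up to and including $v_s$. This covers the adaptively chosen martingales of \cite{PSTW}. It also covers their extension to processes that obey Azuma's inequality given the past, since integrating the tail bound $2\exp(-\lambda^2/(2\sum_i\eps_i^2))$ gives \eqref{eq:stoch}.

\paragraph{Results} In the table, the rates are unknown to the seller. As in \cite{PSTW}, $\tilde O(f)$ means $O(f)\,\mathrm{polylog}(1/\bar\eps)+o(1)$ as $T\to\infty$. Our $o(1)$ term is always $O(T^{-1/2})$, and is omitted from the table.
\begin{center}
\begin{tabular}{llll}
\hline
Setting & \cite{PSTW}, non-increasing rates & This paper & Rates allowed here\\
\hline
Symmetric, adversarial & $\tilde O(\bar\eps)$ & $O(\bar\eps\log(2/\bar\eps))$ & arbitrary\\
Revenue, adversarial & $\tilde O(\bar\eps^{1/2})$ & $O(\bar\eps^{1/2})$ & arbitrary\\
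Revenue, stochastic & $\tilde O(\bar\eps^{2/3})$ & $O(\bar\eps^{2/3})$ & non-increasing\\
\hline
\end{tabular}
\end{center}
The rows are Theorems 6.1--6.3 in both papers. The first row also implies \cite[Theorem 6.4]{PSTW}, which gives $\tilde O(\bar\eps\log T)$ for arbitrary rates. The lower bounds are in Theorem~\ref{thm:lower}.

\paragraph{Techniques} \emph{Step 1: a given grid (Section~\ref{sec:grid}).} We repeatedly search a price grid of spacing $\delta$ as if the value were fixed. A price that sells and a neighboring price that is rejected always lie near the range of recent values. This gives one inequality that holds for every value sequence.

\emph{Step 2: finding the grid (Section~\ref{sec:unknown}).} We audit a step with probability $1/(B+1)$, and double $\delta$ at the first failed audit. The expected cost incurred on a grid is then exactly $B$ times the probability of leaving it. So a bad grid costs at most $B$, and a good grid is unlikely to be left.

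\paragraph{Comment on randomization.} Our algorithm is randomized for both losses. The symmetric-loss algorithms of \cite{PSTW} are deterministic, and their analysis gives a smaller $o(1)$ term and, for non-increasing rates, no logarithmic factor. Those refinements are not part of the statements in the table, and we do not reprove them.

\section{Warmup: The Price Grid is Given}\label{sec:grid}

For $x,v\in[0,1]$ define the \emph{cost} of the price $x$ by
\[
c(x,v)=|v-x|\quad\text{(symmetric loss)},\qquad
c(x,v)=\begin{cases}v-x&\text{if }x\le v\\ x&\text{if }x>v\end{cases}\quad\text{(revenue loss)}.
\]
In both cases the cost lies between the loss and $1$.

Let $\delta=2^{-k}$ for an integer $k\ge0$. Set $n=2k+3$ for symmetric loss and $n=3/\delta$ for revenue loss. Either way, $2k+3\le n\le3/\delta$.

\begin{algo}[Tracking on the grid $\delta\mathbb Z$]\label{alg:track}
Start with $z=0$ and repeat the following phase of $n$ steps.
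\begin{enumerate}
\item \emph{Expand.} Post $z$. If it sells, post $z+\delta,z+2\delta,z+4\delta,\dots$ until a price is rejected. Otherwise post $z-\delta,z-2\delta,z-4\delta,\dots$ until a price sells.
\item \emph{Bisect.} Run binary search between the last two prices, ending with a price $y$ that sold and a price $y+\delta$ that was rejected. Set $z\leftarrow y$.
\item \emph{Hold.} For the rest of the phase, start at price $y$ and lower the price by $\delta$ after each rejection.
\end{enumerate}
A price outside $[0,1]$ is clipped to $[0,1]$ when posted. The algorithm continues with the answer for the unclipped price, which is known in advance.
\end{algo}

Since $y$ sold and $y+\delta$ was rejected, the grid point $z$ always lies in $[0,1]$. Expansion therefore stops by offset $2$, after at most $k+3$ steps, and bisection takes at most $k$ more. So the search fits in a phase.

We allow the algorithm to run on any subset of the $T$ steps, pausing on the others. Its last phase may be incomplete. A \emph{window} is the time interval spanned by two consecutive phases, and its \emph{oscillation} is $\max v_t-\min v_t$ over that interval. Let $W$ be the sum of the oscillations of all windows. Each pair $(t,t+1)$ lies in at most two windows, so
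\begin{equation}\label{eq:W}
W\le2\sum_t|v_{t+1}-v_t|\le2T\bar\eps.
\end{equation}

\begin{lemma}\label{lem:track}
If $\delta\ge T^{-1/2}$, then on every value sequence Algorithm~\ref{alg:track} has total cost at most $13\delta T+3nW$.
\end{lemma}

\begin{proof}
We work with unclipped prices. The cost of a step is at most the distance from the price to the value, plus, for revenue loss, $1$ if the price is rejected.

Fix a phase. Let $[\ell,r]$ be the range of the values in the window formed by this phase and the previous one; for the first phase take $[0,1]$. Put $w=r-\ell+\delta$. In these phases every price that sells is at most $r$, and every rejected price exceeds $\ell$. In particular, the phase starts with $z\in[\ell-\delta,r]$.

All prices of the phase lie in $[\ell-w,r+w]$. Indeed, an upward expansion step starts from a price $p\le r$ and adds $\max(\delta,p-z)\le w$. A downward one starts from a price $p>\ell$ and subtracts $\max(\delta,z-p)\le w$. Bisection stays between earlier prices, and holding only subtracts $\delta$ from prices above $\ell$. Hence every price is within $2w$ of the current value. Moreover, the rejected prices of the phase form a strictly decreasing sequence of grid points in $[\ell,r+w]$, an interval of length $2w-\delta$. So there are at most $2w/\delta$ of them.

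Now sum over the phases, using $1\le1/\delta\le\delta T$. The distances add up to at most
\[
2\delta T+2n(1+W)\le8\delta T+2nW.
\]
For revenue loss there are at most $1+\delta T/3$ phases, so the number of rejections is at most
\[
2(1+\delta T/3)+2(1+W)/\delta\le5\delta T+nW.\qedhere
\]
\end{proof}

\section{The Rate is Fixed and Known: Lower Bounds}

The lower bounds do not rely on any uncertainty about the rate. This section is independent of the upper bounds.

\begin{theorem}\label{thm:lower}
Suppose that all rates equal a known $\eps\in(0,1]$. In the worst case, every algorithm has symmetric loss $\Omega(\eps)$ and revenue loss $\Omega(\eps^{1/2})$ against an adversarial buyer, and revenue loss $\Omega(\eps^{2/3})$ against a stochastic buyer obeying Azuma's inequality. If $T\le\eps^{-2}$, the stochastic buyer can be taken to be a martingale.
\end{theorem}

\begin{proof}
Our buyers are random and ignore the prices, so we may assume that the seller is deterministic. Rates are only upper bounds, so we may also assume $\eps\le2^{-12}$. For symmetric loss, take $v_t=(1\pm\eps)/2$ with independent fair signs. Every price loses at least $\eps/2$ in expectation.

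For revenue loss, consider a block of consecutive steps and condition on the past. Suppose that the values in the block are at least $1/4$ and sum to $\mu+X$, where $\mu$ is a constant and $X$ is symmetric about $0$. Let $S$ be the sum of the prices that the seller posts in the block if all of them sell. Either some price is rejected, which loses at least $1/4$, or the total loss is $\mu+X-S\ge0$. In both cases it is at least $\min(1/4,|\mu-S+X|)$. One of the two numbers $|\mu-S\pm X|$ is at least $|X|$, so
\begin{equation}\label{eq:block}
\E[\text{total loss in the block}]\ge\tfrac12\,\E\min(1/4,|X|).
\end{equation}
We use this to obtain loss $\Omega(1/m)$, for block lengths $m$ chosen below. If $T\le m$, take a constant value uniform on $\{1/2,1\}$ and apply \eqref{eq:block} to the first step. Otherwise place $K=\lfloor(T-1)/m\rfloor\ge T/(2m)$ consecutive blocks after the first step. It suffices to show that they lose $\Omega(K)$ in total.

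\emph{Adversarial buyer.} Let $h=\lceil\eps^{-1/2}\rceil$, $m=2h$ and $v_1=1/2$. The $i$th value of a block is $1/2\pm\eps\min(i,m-i)$, with one independent fair sign per block. The values stay in $[1/4,3/4]$ and $|X|=\eps h^2\ge1$, so each block loses at least $1/8$.

\emph{Stochastic buyer.} Let $m=\lceil\eps^{-2/3}\rceil$, so that $m\eps\le1/8$. Call a block \emph{central} if the value just before it lies in $[3/8,5/8]$. If the value takes independent fair $\pm\eps$ steps during a central block, it stays in $[1/4,3/4]$, and $X=\eps\sum_{i=1}^m\pm i$. Here $\E X^2\ge\eps^2m^3/3\ge1/3$ and $\E X^4\le3(\E X^2)^2$. The Paley--Zygmund inequality gives
\[
\Pr[|X|\ge1/4]\ge\Pr[X^2\ge\tfrac14\E X^2]\ge\frac9{16}\cdot\frac{(\E X^2)^2}{\E X^4}\ge\frac3{16},
\]
so such a block loses $\Omega(1)$.

For general $T$, let $Z_t$ be a fair $\pm\eps$ walk with $Z_1$ uniform on $[0,2]$, and let $v_t=\operatorname{dist}(Z_t,2\mathbb Z)$. Since $|v_t-v_s|\le|Z_t-Z_s|$, this buyer obeys Azuma's inequality. Each $v_t$ is uniform on $[0,1]$, so each block is central with probability $1/4$.

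For $T\le\eps^{-2}$, start a fair $\pm\eps$ walk at $1/2$ and freeze it at the start of the first block that is not central. This is a martingale in $[1/4,3/4]$, with variance at most $jm\eps^2\le j/K$ after $j$ blocks. By Chebyshev's inequality, block $j+1$ is central with probability at least $1/2$ whenever $0\le j\le K/128$.
\end{proof}

The condition on $T$ for exact martingales is not stated in \cite{PSTW}, whose random walk is not confined to $[0,1]$. We explain at the end of the paper why such a condition is necessary.

\section{The Rate is Dynamic and Unknown}\label{sec:unknown}

The seller cannot see the cost of a price $x$, but can toss a coin with that bias. To \emph{audit} $x$, draw $u$ uniformly from $[0,1]$. Post $u$ for symmetric loss, or $\max(u,x)$ for revenue loss. The audit \emph{fails} if the buyer's answer differs from $\one\{u\le x\}$.

At value $v$, \emph{the audit fails with probability exactly $c(x,v)$}. For symmetric loss, it fails when $u$ falls between $x$ and $v$. The same holds for revenue loss if $x\le v$. For revenue loss with $x>v$, the posted price is always rejected, so the audit fails when $u\le x$.

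\begin{algo}[Tracking with audits]\label{alg:audit}
Let $\delta$ be the least power of two with $\delta\ge T^{-1/2}$, and start Algorithm~\ref{alg:track}. At each step $t$, let $x_t$ be the clipped price that it would post next, and draw $\xi_t$ uniformly from $[0,1]$.
\begin{itemize}
\item If $\xi_t>1/(64\delta T+1)$, the step is \emph{ordinary}: post $x_t$ and advance Algorithm~\ref{alg:track}.
\item Otherwise pause Algorithm~\ref{alg:track} and audit $x_t$. If the audit fails and $\delta<1$, double $\delta$ and start Algorithm~\ref{alg:track} afresh.
\end{itemize}
\end{algo}

We call the time spent with a given $\delta$ \emph{stage $\delta$}, and write $n_\delta$ and $W_\delta$ for its $n$ and $W$. A doubling at step $T$ opens an empty stage.

\begin{lemma}\label{lem:audit}
Suppose that $n_\delta\,\E[W_\delta\mid\text{stage $\delta$ is reached}]\le\delta T$ for every stage $\delta\ge\delta^*$. Then Algorithm~\ref{alg:audit} has loss $O(\delta^*+T^{-1/2})$.
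\end{lemma}

\begin{proof}
Let $P_\delta$ be the probability of reaching stage $\delta$, and let $C_\delta$ be the expected total cost of its ordinary steps. Consider a step $t$ of this stage, and condition on the past and on $v_t$. With $B=64\delta T$, the step is ordinary and costs $c(x_t,v_t)$ with probability $B/(B+1)$. It is a failed audit with probability $c(x_t,v_t)/(B+1)$. A stage $\delta<1$ ends at its first failed audit, so summing over $t$ gives
\begin{equation}\label{eq:identity}
C_\delta=64\,\delta T\,P_{2\delta}\qquad(\delta<1).
\end{equation}
In particular $C_\delta\le64\delta TP_\delta$, which is also trivially true for $\delta=1$.

For $\delta^*\le\delta<1$, Lemma~\ref{lem:track} and the hypothesis give $C_\delta\le16\delta TP_\delta$. By \eqref{eq:identity}, $P_{2\delta}\le P_\delta/4$. Let $d$ be the least power of two with $d\ge\max(\delta^*,T^{-1/2})$. Then
\[
\sum_\delta C_\delta\le64T\Big(\sum_{\delta<d}\delta+\sum_{i\ge0}2^id\cdot4^{-i}\Big)\le192\,Td.
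\]
Finally, the expected number of audits is at most $\sqrt T$, and each loses at most $1$.
\end{proof}

It remains to find $\delta^*$ in each setting. The lower bounds in the next three theorems come from Theorem~\ref{thm:lower}, with all rates equal to $\bar\eps$.

\begin{theorem}\label{thm:sym}
Against an adversarial buyer with arbitrary unknown rates, Algorithm~\ref{alg:audit} has symmetric loss $O(\bar\eps\log(2/\bar\eps)+T^{-1/2})$. A loss of $\Omega(\bar\eps)$ is unavoidable.
\end{theorem}

\begin{proof}
Take $\delta^*=2\bar\eps\,(2\log_2(1/\bar\eps)+3)$, read as $0$ if $\bar\eps=0$. If $\delta\ge\delta^*$, then $\delta\ge\bar\eps$, so \eqref{eq:W} gives $n_\delta W_\delta\le(2\log_2(1/\delta)+3)\cdot2T\bar\eps\le\delta^*T\le\delta T$. Apply Lemma~\ref{lem:audit}.
\end{proof}

\begin{theorem}\label{thm:adv}
Against an adversarial buyer with arbitrary unknown rates, Algorithm~\ref{alg:audit} has revenue loss $O(\bar\eps^{1/2}+T^{-1/2})$. A loss of $\Omega(\bar\eps^{1/2})$ is unavoidable.
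\end{theorem}

\begin{proof}
By \eqref{eq:W}, $n_\delta W_\delta\le6T\bar\eps/\delta$. Apply Lemma~\ref{lem:audit} with $\delta^*=\sqrt{6\bar\eps}$.
\end{proof}

A stochastic value oscillates less, so the same algorithm does better against it.

\begin{theorem}\label{thm:stoch}
Against a stochastic buyer with unknown non-increasing rates, Algorithm~\ref{alg:audit}, run afresh on each of the time intervals $[1,2),[2,4),[4,8),\dots$, has revenue loss $O(\bar\eps^{2/3}+T^{-1/2})$. A loss of $\Omega(\bar\eps^{2/3})$ is unavoidable.
\end{theorem}

\begin{proof}
First consider a deterministic seller and a fixed time interval $[a,b]$, and condition on $\F_a$. Let $q=\sum_{a\le t<b}\eps_t^2$, and consider the martingale $M_s=\E[v_b\mid\F_s]$ for $a\le s\le b$. By \eqref{eq:stoch}, $|v_s-M_s|\le2\sqrt q$ and $\E(M_b-M_a)^2\le4q$. Doob's inequality gives $\E\max_s(M_s-M_a)^2\le4\,\E(M_b-M_a)^2\le16q$. Hence $\E\max_s|v_s-M_a|\le6\sqrt q$, and the expected oscillation on $[a,b]$ is at most $12\sqrt q$.

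Next consider a single run of Algorithm~\ref{alg:audit} with arbitrary rates, and let $Q=\sum_t\eps_t^2$. Fix all of the seller's random numbers and the history before stage $\delta$. The numbers $\xi_t$ determine the windows that the stage would have if no audit failed, and ending the stage early can only decrease $W_\delta$. There are at most $\delta T/3$ such windows, and their values of $q$ sum to at most $2Q$. By Cauchy--Schwarz,
\[
\E[W_\delta\mid\text{stage $\delta$ is reached}]\le12\sqrt{(\delta T/3)\cdot2Q}\le10\sqrt{\delta TQ}.
\]
Since $n_\delta=3/\delta$, Lemma~\ref{lem:audit} applies with $\delta^*=10(Q/T)^{1/3}$. The expected total loss of the run is therefore $O(T^{2/3}Q^{1/3}+\sqrt T)$.

Finally, non-increasing rates satisfy $\eps_t\le T\bar\eps/t$. So the run on $[N,2N)\cap[1,T]$, whose horizon is at most $N$, has $Q\le(T\bar\eps)^2/N$. Its expected total loss is $O(N^{1/3}(T\bar\eps)^{2/3}+\sqrt N)$. Summing over the powers of two $N\le T$ gives $O(T\bar\eps^{2/3}+\sqrt T)$.
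\end{proof}

\paragraph{Comment on exact martingales.} Run Algorithm~\ref{alg:track} alone against a martingale in $[0,1]$. By Doob's inequality, a window $[a,b]$ has expected oscillation at most $4(\E(v_b-v_a)^2)^{1/2}$. By orthogonality of the increments, these second moments sum to at most $2\,\E(v_T-v_1)^2\le2$. So $\E W=O(\sqrt{\delta T})$, and Lemma~\ref{lem:track} with $\delta=\Theta(T^{-1/3})$ gives revenue loss $O(T^{-1/3})$, whatever the rates. Thus the bound $\Omega(\eps^{2/3})$ can hold for exact martingales only when $T=O(\eps^{-2})$. For longer horizons it needs the wider class of processes obeying Azuma's inequality, which Theorems~\ref{thm:lower} and~\ref{thm:stoch} both cover.

\end{document}
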